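# A short proof of the false positive approximation for scans of aligned sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-sample scan statistic applies a function $g$ to the standardized sum over a window in each of $N$ aligned sequences, adds the results, and maximizes over windows. Siegmund, Yakir and Zhang (2011) gave a large deviation approximation for its null tail probability. We give a short, self-contained proof. The observations are independent and identically distributed and need not be normal. The function $g$ is nonnegative, nonconstant and twice continuously differentiable, and we impose moment conditions, including an exponential moment for $g$ of the standardized sums. The window lengths are of order $N$, the number of different lengths tends to infinity, and the length of the sequences is subexponential in $N$. The proof needs no localization theorem: a variance inequality disposes of distant windows, and one Fourier integral treats a fixed number of nearby ones. For normal observations, arbitrarily short windows may also be included in the scan.

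## 1. Introduction

An inherited DNA copy number variant appears as a short interval of changed mean, at the same position in several of a set of aligned sequences. To detect such intervals, Siegmund, Yakir and Zhang (2011), hereafter SYZ, proposed scan statistics that pool evidence across the sequences. Their main theoretical result, formula (3.3) of that paper, approximates the probability of a false detection. Xie and Siegmund (2013) later used it to calibrate sequential detection by many sensors. This paper is concerned with its proof.

The derivation in SYZ, which its authors describe as informal, uses a likelihood ratio identity to express the probability through the ratio of the maximum to the sum of a field of likelihood ratios. This ratio is separated from the overall level of the statistic by the localization theorem of Siegmund, Yakir and Zhang (2010), which rests on a conditional local limit theorem. Its limiting expectation is then taken from Siegmund and Yakir (2000). Yakir (2013) gives a full account of the method, with localization in Chapter 5 and copy number variants in Chapter 7.

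A more direct starting point is to split the event of a false detection according to the window where the maximum occurs. Fang, Li and Siegmund (2020), building on Zhang and Liu (2011), used this decomposition for Gaussian change-point fields. In extreme value theory it is called anchoring [see Planinić (2021)]. The work lies in showing that only nearby windows compete with the maximizing one, and in describing those windows given a large deviation. Gaussian conditioning is not available here, since the field is not Gaussian and the observations may even be discrete.

Our contribution is a short treatment of these two steps. A variance inequality of Hoeffding (1948) gives one geometric bound for every competing window, whatever its overlap with the given one. The bound is summable, so only a fixed number of neighbors remain, and Lévy's continuity theorem handles them. The constant in the approximation is then the probability that four independent random walks stay negative.

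Section 2 formulates the problem and makes precise the smoothness, tail and growth assumptions that SYZ state in words. Section 3 states the approximation, and Section 4 compares the proofs. The complete proof is in Appendix A, and Appendix B treats short windows in the normal case.

## 2. Scan statistics and assumptions

### 2.1. Problem formulation

Let $y_{it}$, $1\le i\le N$, $1\le t\le T$, be independent and identically distributed with mean zero and variance one. For a window of integers $J=(s,s+\tau]$, put
$$
W_i(J)=\sum_{t\in J}y_{it},\qquad Z_i(J)=\tau^{-1/2}W_i(J),\qquad G(J)=\sum_{i=1}^N g[Z_i(J)].
$$
The scan is over the set
$$
\mathcal D=\{(s,s+\tau]:\ T_0\le\tau\le T_1,\ 1\le s\le T-\tau\},
$$
and its significance level at threshold $x$ is the probability of $A=\{\max_{J\in\mathcal D}G(J)\ge x\}$.

Let $Z_\tau$ have the distribution of $Z_i(J)$. Let $Z$ be standard normal, with density $\varphi$ and distribution function $\Phi$. Define
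$$
\psi_\tau(\theta)=\log \mathrm Ee^{\theta g(Z_\tau)},\qquad
\psi(\theta)=\log \mathrm Ee^{\theta g(Z)},\qquad
g^*(z)=\max_{|w|\le|z|}|\ddot g(w)|.
$$
We keep $g$ and the distribution of the observations fixed, let $N\to\infty$, and assume the following.

**(C1)** The function $g$ is nonnegative, nonconstant and twice continuously differentiable. For every $r>0$, $\mathrm E|y_{11}|^r<\infty$ and $\limsup_\tau \mathrm E[g^*(Z_\tau)^r]<\infty$.

**(C2)** For some $0<\theta<\theta'$, we have $\limsup_\tau\psi_\tau(\theta')<\infty$ and $x/N\to\dot\psi(\theta)$.

**(C3)** The ratios $T_0/N$ and $T_1/N$ are bounded away from $0$ and $\infty$. Also $T_1-T_0\to\infty$, $T_1<T$ and $\log T=o(N)$.

By Fatou's lemma $\psi(\theta')<\infty$, so $\dot\psi(\theta)$ exists. The condition on $g^*$ follows from the condition on $y_{11}$ whenever $\ddot g$ grows at most polynomially.

### 2.2. Mixture model and related statistics

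For $0<p_0\le1$, the mixture likelihood ratio and the weighted sum of chi-squares of SYZ correspond to
$$
g(z)=\log(1-p_0+p_0e^{z^2/2})
\qquad\text{and}\qquad
g(z)=\frac{z^2}{2}\,\frac{p_0e^{z^2/2}}{1-p_0+p_0e^{z^2/2}}.
$$
When $p_0=1$, both give half the sum of chi-squares. In each case $\ddot g(z)$ and $g(z)-z^2/2$ are bounded. Hence $\psi$ is finite on $[0,1)$, and $\dot\psi(\theta)\to\infty$ as $\theta\uparrow1$.

For normal observations, (C1) and (C2) therefore hold whenever $x/N$ has a finite limit greater than $\mathrm Eg(Z)$. The same is true if $\mathrm Ee^{\lambda y_{11}}\le e^{\lambda^2/2}$ for all $\lambda$, as for random signs. Indeed, with $Z$ independent of $Z_\tau$, we then have $\mathrm Ee^{\theta Z_\tau^2/2}=\mathrm Ee^{\sqrt\theta ZZ_\tau}\le \mathrm Ee^{\theta Z^2/2}$.

## 3. Approximations for the significance level

For large $N$ and $T_0\le\tau\le T_1$, the equation $\dot\psi_\tau(\theta_\tau)=x/N$ has a unique solution (Section A.1). Set
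$$
\alpha_\tau=\frac{\exp[-N\{\theta_\tau\dot\psi_\tau(\theta_\tau)-\psi_\tau(\theta_\tau)\}]}{\theta_\tau\{2\pi N\ddot\psi_\tau(\theta_\tau)\}^{1/2}},
\qquad
\mu_\tau=\frac{\theta_\tau^2}{2}\int\dot g(z)^2e^{\theta_\tau g(z)-\psi_\tau(\theta_\tau)}\varphi(z)\,dz,
$$
and let $\sigma_\tau=(2\mu_\tau N/\tau)^{1/2}$. The function $\nu$ of Siegmund (1985, page 82) is defined for $\sigma>0$ by
$$
\nu(\sigma)=2\sigma^{-2}q^2(\sigma),\qquad
q(\sigma)=\exp\Big\{-\sum_{n\ge1}n^{-1}\Phi(-\sigma n^{1/2}/2)\Big\}. \tag{3.1}
$$
Consequently,
$$
\mu_\tau^2(N/\tau)^2\nu^2(\sigma_\tau)=q^4(\sigma_\tau). \tag{3.2}
$$

**Theorem.** *Under* (C1)–(C3),
$$
\mathrm P\Big(\max_{J\in\mathcal D}G(J)\ge x\Big)\sim
\sum_{\tau=T_0}^{T_1}(T-\tau)\,\alpha_\tau\,\mu_\tau^2\,(N/\tau)^2\,\nu^2\big([2\mu_\tau N/\tau]^{1/2}\big). \tag{3.3}
$$

This is formula (3.3) of SYZ. For normal observations, $\alpha_\tau=\alpha_1$ and $\mu_\tau=\mu_1$ for all $\tau$. In that case SYZ give an integral form of the approximation, and state without proof that it remains valid for small $T_0$.

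**Corollary.** *Suppose the observations are normal and* (C1)–(C3) *hold, except that $T_0\ge1$ need not be of order $N$. Then* (3.3) *holds, and*
$$
\mathrm P(A)\sim N^2\alpha_1\mu_1^2\int_{T_0/T}^{T_1/T}\nu^2\big([2N\mu_1/(Tt)]^{1/2}\big)\,\frac{1-t}{t^2}\,dt. \tag{3.4}
$$

**Remarks.** (i) SYZ do not state the condition $T_1-T_0\to\infty$, but it cannot be omitted. If $T_0=T_1=N$ and $T=N+1$, there is only one window. Lemma 2 below, which does not use this condition, gives $\mathrm P(A)\sim\alpha_N$. The right side of (3.3) has the extra factor $q^4(\sigma_N)$, whose limit is less than one.

(ii) Smoothness of $g$ must include some control of its derivatives. For $g(z)=2+\sin(e^{z^2})$, the integral defining $\mu_\tau$ diverges.

(iii) The ratio $x/N$ need not converge. By passing to subsequences, it is enough that it be bounded and that each of its limit points satisfy (C2).

## 4. Discussion

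By (3.2), each window contributes $\alpha_\tau q^4(\sigma_\tau)$ to (3.3). The first factor approximates the probability that the window exceeds the threshold, as in Bahadur and Rao (1960). The second is the limiting conditional probability that moving either endpoint, in either direction, lowers the statistic. The proof follows this description, and it saves work in four places.

First, the ratio of a maximum to a sum never appears, so its expectation need not be evaluated. The series defining $\nu$ comes directly from Sparre Andersen's formula for the probability that a random walk stays negative.

Second, the bound for competing windows (Lemma 3) has no cases. It applies equally to windows that differ by one observation, windows that overlap partly, and disjoint windows. There is no partition of the scan into blocks and no neighborhood that grows with $N$.

Third, the limit theorem for nearby windows (Lemma 2) is finite dimensional and needs no error rate. It uses no densities or conditional distributions, so lattice observations need no separate argument. It also contains the required approximation for a single window.

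Fourth, the drift of the local field is computed only for the addition of one observation (Lemma 1). An exponential identity gives all the other drifts, including those for deleted observations, which are dependent on the window sum.

Like the result of SYZ, the theorem is an asymptotic equivalence and gives no rate of convergence. For numerical accuracy, see the simulations in their paper.

## Appendix A: Proof of (3.3)

### A.1. Change of measure

Extend the array $y_{it}$ to all integers $t$. The letters $c$ and $C$ denote positive constants that do not depend on $N$ or on the windows, and inequalities are asserted for large $N$. To show that a limit is uniform over $\mathcal D$, it suffices to prove it along an arbitrary sequence of windows.

Say that a sequence of random variables has *bounded moments* if each absolute moment under $\mathrm P$ has a finite upper limit. Expanding even powers shows that $Z_\tau$ has bounded moments. By (C1) and Taylor's formula, so do $g(Z_\tau)$ and $\dot g(Z_\tau)$.

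Suppose that $\tau\to\infty$ and $\vartheta\to\vartheta_0\in[0,\theta')$. If $F_\tau$ has bounded moments and $(Z_\tau,F_\tau)\Rightarrow(Z,F)$, then
$$
\mathrm E[F_\tau e^{\vartheta g(Z_\tau)}]\to \mathrm E[Fe^{\vartheta_0g(Z)}], \tag{A.1}
$$
and the last integral converges absolutely. Indeed, (C2) and Hölder's inequality bound the products in $L^{1+\varepsilon}$ for some $\varepsilon>0$, so they are uniformly integrable.

In particular, $\psi_\tau,\dot\psi_\tau,\ddot\psi_\tau$ converge to $\psi,\dot\psi,\ddot\psi$ uniformly near $\theta$. Since $g(Z)$ is nondegenerate, $\ddot\psi(\theta)>0$. Thus $\theta_\tau$ exists, is unique by strict convexity, and satisfies, uniformly for $T_0\le\tau\le T_1$,
$$
\theta_\tau\to\theta,\qquad \mu_\tau\to\mu:=\tfrac12\theta^2\mathrm E_\theta[\dot g(Z)^2]\in(0,\infty).
$$
Here $\mathrm E_\theta$ refers to the density $e^{\theta g-\psi(\theta)}\varphi$ for $Z$. By (C3), the $\sigma_\tau$ stay in a compact subset of $(0,\infty)$.

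For a window $J$ of length $\tau$, define
$$
d\mathrm P_J=\exp\{\vartheta G(J)-N\psi_\tau(\vartheta)\}\,d\mathrm P.
$$
The $N$ sequences remain independent and identically distributed under $\mathrm P_J$. When only one of them is involved we drop the subscript $i$. For a second window $K$, put
$$
\Delta_K=\vartheta\{g[Z(K)]-g[Z(J)]\}.
$$
In Lemma 1, $\vartheta$ may tend to $\theta$ in any manner. Afterward we always take $\vartheta=\theta_\tau$.

### A.2. A single sequence

For $J=(s,s+\tau]$, let $\mathcal N_m(J)$ be the set of windows $K=(s-j,s+\tau+k]$ with $|j|,|k|\le m$ and $(j,k)\ne(0,0)$. We identify $K$ with $(j,k)$ and put
$$
V_K=W(K)-W(J),\qquad \Gamma_{KK'}=\mathrm E[V_KV_{K'}].
$$
Each $V_K$ is a signed sum of at most $2m$ observations. For $\tau>2m$, the joint distribution of the $V_K$ does not depend on $J$.

**Lemma 1.** *Fix $m\ge1$, and let $\tau\to\infty$ and $\vartheta\to\theta$. For $K,K'\in\mathcal N_m(J)$,*
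$$
\tau\mathrm E_J[\Delta_K\Delta_{K'}]\to2\mu\Gamma_{KK'},\qquad
\tau^{1/2}\operatorname{cov}_J(g[Z(J)],\Delta_K)\to0,\qquad
\mathrm E_J|\Delta_K|^3=O(\tau^{-3/2}). \tag{A.2}
$$
*Moreover,*
$$
\psi_{\tau+1}(\vartheta)-\psi_\tau(\vartheta)=o(1/\tau),\qquad
\tau\mathrm E_J\Delta_K\to-\mu\Gamma_{KK}. \tag{A.3}
$$

*Proof.* Let $u=|K|$ and
$$
\delta=Z(K)-Z(J)=u^{-1/2}V_K+\{(\tau/u)^{1/2}-1\}Z(J).
$$
For some $\zeta$ between $Z(J)$ and $Z(K)$,
$$
\Delta_K=\vartheta\dot g[Z(J)]\,\delta+\tfrac12\vartheta\ddot g(\zeta)\,\delta^2,
\qquad |\ddot g(\zeta)|\le g^*[Z(J)]+g^*[Z(K)]. \tag{A.4}
$$
Hence $\tau^{1/2}\delta$, $\ddot g(\zeta)$ and $\tau^{1/2}\Delta_K$ have bounded moments.

Deleting a fixed number of terms changes $Z(J)$ by $o_{\mathrm P}(1)$. Under $\mathrm P$ we therefore have, jointly in $K$,
$$
\big(Z(J),\ \tau^{1/2}\delta,\ \tau^{1/2}\Delta_K\big)\Rightarrow\big(Z,\ V_K,\ \theta\dot g(Z)V_K\big),
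$$
with $Z$ independent of the $V_K$. Since $\mathrm EV_K=0$, (A.2) follows from (A.1).

Next use the inequality $|e^d-1-d-d^2/2|\le|d|^3(1+e^d)$. By Hölder's inequality,
$$
\mathrm E_J[|\Delta_K|^3e^{\Delta_K}]=\mathrm E[|\Delta_K|^3e^{\vartheta g[Z(K)]-\psi_\tau(\vartheta)}]=O(\tau^{-3/2}).
$$
Together with (A.2), this gives
$$
e^{\psi_u(\vartheta)-\psi_\tau(\vartheta)}=\mathrm E_Je^{\Delta_K}
=1+\mathrm E_J\Delta_K+\mu\Gamma_{KK}/\tau+o(1/\tau). \tag{A.5}
$$

Suppose first that $K$ is $J$ with one point added. Then $\Gamma_{KK}=1$, and under $\mathrm P_J$ the variable $V_K$ has mean zero and is independent of $Z(J)$. Since $\tau\{(\tau/(\tau+1))^{1/2}-1\}\to-1/2$, (A.4) and (A.1) yield
$$
\tau\mathrm E_J\Delta_K\to\tfrac12\theta\,\mathrm E_\theta[\ddot g(Z)-Z\dot g(Z)]=-\mu.
$$
For the equality, note that $\dot ge^{\theta g}\varphi$ and its derivative $(\ddot g+\theta\dot g^2-z\dot g)e^{\theta g}\varphi$ are both integrable, so the derivative has integral zero. Now (A.5) gives the first assertion of (A.3).

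For general $K$ we have $|u-\tau|\le2m$. By the assertion just proved, the left side of (A.5) is $1+o(1/\tau)$. This gives the second assertion. ∎

The last step is the familiar argument, associated with Le Cam, that a limiting normal log likelihood ratio has mean equal to minus half its variance. Summing the first relation in (A.3) also shows that, uniformly for $u,\tau\in[T_0,T_1]$,
$$
\psi_u(\theta_\tau)-\psi_\tau(\theta_\tau)=o(1)\,|u-\tau|/N. \tag{A.6}
$$

### A.3. Nearby windows

From now on $\vartheta=\theta_\tau$, where $\tau=|J|$. Put
$$
L=\theta_\tau\{G(J)-x\},\qquad X_K=\theta_\tau\{G(K)-G(J)\},\qquad \xi=\theta_\tau\{g[Z(J)]-x/N\}.
$$
Under $\mathrm P_J$, the vector $(L,(X_K))$ is a sum of $N$ independent copies of $(\xi,(\Delta_K))$. The variable $\xi$ has mean zero, a bounded third absolute moment, and variance $v_\tau^2=\theta_\tau^2\ddot\psi_\tau(\theta_\tau)\to v^2>0$. With $f(l)=e^{-l}1\{l\ge0\}$, the definition of $\mathrm P_J$ gives, for every event $B$,
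$$
\mathrm P(G(J)\ge x,\ B)=\alpha_\tau\,v_\tau(2\pi N)^{1/2}\,\mathrm E_J[f(L);B]. \tag{A.7}
$$

For every $a>0$ there is a $c>0$ such that
$$
|\mathrm E_Je^{\mathrm it\xi}|\le1-ct^2,\qquad |t|\le a. \tag{A.8}
$$
Near zero this follows from Taylor's formula. Away from zero, note that by (A.1) $\xi$ converges in distribution to $\theta\{g(Z)-\dot\psi(\theta)\}$, where $Z$ has the tilted density. The support of this limit contains an interval, so its characteristic function has modulus less than one for $t\ne0$. Characteristic functions converge uniformly on compact sets, and (A.8) follows.

We use a positive test function whose Fourier transform has compact support, a classical device for local limit theorems [cf. Breiman (1968), Chapter 10]. Let
$$
\kappa(t)=(1-|t|)_+^2,\qquad h(l)=\int\kappa(t)e^{\mathrm itl}\,dt=\frac{4(l-\sin l)}{l^3},\qquad h(0)=\tfrac23.
$$
The function $h$ is continuous, strictly positive and asymptotic to $4/l^2$ at infinity. Hence $h$ is integrable and $f/h$ is bounded.

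Finally, let $q_m(\sigma)$ be the probability that the first $m$ partial sums of independent normal variables with mean $-\sigma^2/2$ and variance $\sigma^2$ are all negative. Put $q_0=1$.

**Lemma 2.** *For fixed $m\ge0$, uniformly in $J\in\mathcal D$,*
$$
\mathrm P\{G(J)\ge x,\ G(K)<G(J)\text{ for all }K\in\mathcal N_m(J)\}=\alpha_\tau\{q_m^4(\sigma_\tau)+o(1)\}.
$$
*The same holds with $G(K)\le G(J)$. In particular, $\mathrm P\{G(J)\ge x\}\sim\alpha_\tau$.*

*Proof.* Since $q_m$ is continuous, we may work along a sequence of windows with $\sigma_\tau\to\sigma$. Let $X$ and $\Delta$ be the vectors with coordinates $X_K$ and $\Delta_K$, $K\in\mathcal N_m(J)$. By Lemma 1 and Lyapunov's central limit theorem, $(N^{-1/2}L,X)$ converges under $\mathrm P_J$ to a pair of independent normal components. The first has mean zero and variance $v^2$. The second, $X^*$, has means $-\sigma^2\Gamma_{KK}/2$ and covariance matrix $\sigma^2\Gamma$. Writing $\chi(t,\lambda)=\mathrm E_Je^{\mathrm it\xi+\mathrm i\lambda\cdot\Delta}$, we have
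$$
\chi(tN^{-1/2},\lambda)^N\to e^{-v^2t^2/2}\,\mathrm Ee^{\mathrm i\lambda\cdot X^*}. \tag{A.9}
$$

To dominate this convergence, fix $\lambda$. Lemma 1 and the Cauchy–Schwarz inequality give
$$
|\chi(t,\lambda)-\chi(t,0)|
\le|\mathrm E_J(e^{\mathrm i\lambda\cdot\Delta}-1)|+|t|\,\mathrm E_J|\xi\,(\lambda\cdot\Delta)|
\le CN^{-1}+C|t|N^{-1/2}.
$$
By (A.8), it follows that
$$
|\chi(tN^{-1/2},\lambda)|^N\le\exp(-ct^2+C|t|+C),\qquad |t|\le aN^{1/2}. \tag{A.10}
$$

Consider the finite measures
$$
\Pi_N(dl,dz)=v_\tau(2\pi N)^{1/2}\,h(l)\,\mathrm P_J(L\in dl,\ X\in dz).
$$
By the definition of $h$, the Fourier transform of $\Pi_N$ at $(\omega,\lambda)$ equals
$$
v_\tau(2\pi)^{1/2}\int\kappa(tN^{-1/2}-\omega)\,\chi(tN^{-1/2},\lambda)^N\,dt.
$$
By (A.9), and (A.10) with $a=1+|\omega|$, this converges to $2\pi\kappa(\omega)\mathrm Ee^{\mathrm i\lambda\cdot X^*}$. The limit is the Fourier transform of $\Pi(dl,dz)=h(l)\,dl\,\mathrm P(X^*\in dz)$. Lévy's continuity theorem gives $\Pi_N\Rightarrow\Pi$.

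The function $\{f(l)/h(l)\}1\{z_K<0\text{ for all }K\}$ is bounded. It is continuous $\Pi$-almost everywhere, because each $X_K^*$ has a density. Integrating it and using $\int f=1$, we obtain
$$
v_\tau(2\pi N)^{1/2}\,\mathrm E_J[f(L);\,X_K<0\text{ for all }K]\to \mathrm P(X_K^*<0\text{ for all }K).
$$
Weak inequalities give the same limit.

It remains to evaluate this probability. The four ways of moving one endpoint involve disjoint sets of observations. Comparing means and covariances, we may therefore write $X^*_{(j,k)}=S_j+S'_k$, where $(S_n)$, $(S_{-n})$, $(S'_n)$ and $(S'_{-n})$, $n\ge0$, are four independent random walks started at zero, with normal steps of mean $-\sigma^2/2$ and variance $\sigma^2$. All coordinates of $X^*$ are negative if and only if those with $j=0$ or $k=0$ are negative. This has probability $q_m^4(\sigma)$, and (A.7) completes the proof. ∎

### A.4. Distant windows

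We need the following inequality of Hoeffding (1948). If $F$ is a symmetric, square integrable function of independent and identically distributed variables $y_1,\dots,y_u$, then
$$
\mathrm E\{F-\mathrm E(F\mid y_1,\dots,y_n)\}^2\ge\frac{u-n}{u}\operatorname{var}F,\qquad 0\le n\le u. \tag{A.11}
$$
Here is a proof. Let $M_j=\mathrm E(F\mid y_1,\dots,y_j)-\mathrm E(F\mid y_1,\dots,y_{j-1})$. By independence and symmetry, $\mathrm E(M_{j+1}\mid y_2,\dots,y_{j+1})$ has the distribution of $M_j$. Jensen's inequality shows that $\mathrm EM_j^2$ is nondecreasing in $j$. These $u$ numbers add up to $\operatorname{var}F$, and the left side of (A.11) is the sum of the last $u-n$ of them.

**Lemma 3.** *For all $J,K\in\mathcal D$, with $\tau=|J|$ and $d=|J\setminus K|+|K\setminus J|$,*
$$
\mathrm P\{G(K)\ge G(J)\ge x\}\le C\alpha_\tau e^{-cd}.
$$

*Proof.* Let $u=|K|$ and $F_K=\exp\{\theta_\tau g[Z(K)]/2\}$, and define $F_J$ in the same way. By (A.1), the variances of $F_J$ and $F_K$ converge uniformly to $\operatorname{var}e^{\theta g(Z)/2}>0$.

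The best mean square approximation to $F_K$ by a function of the observations in $J$ is its conditional expectation given those in $J\cap K$. By (A.11), $\mathrm E(F_K-F_J)^2\ge(|K\setminus J|/u)\operatorname{var}F_K$. The same holds with the two windows interchanged. One of the two set differences has at least $d/2$ points, so
$$
\mathrm E(F_K-F_J)^2\ge cd/N.
$$
Expanding the square, and using (A.6) with $|u-\tau|\le d\le2T_1$, we find
$$
2\mathrm E_Je^{\Delta_K/2}
=1+e^{\psi_u(\theta_\tau)-\psi_\tau(\theta_\tau)}-e^{-\psi_\tau(\theta_\tau)}\mathrm E(F_K-F_J)^2
\le2-cd/N. \tag{A.12}
$$

Divide the sequences into two groups, each of size at least $N/3$. Write $L=L'+L''$ and $X_K=X'+X''$ accordingly. If $X_K\ge0$, then $X'\ge0$ or $X''\ge0$. By Markov's inequality and (A.12),
$$
\mathrm P_J(X'\ge0)\le \mathrm E_Je^{X'/2}\le e^{-cd}.
$$
By (A.8), uniformly in real $l$,
$$
\mathrm E_Jf(l+L'')\le C\,\mathrm E_Jh(l+L'')\le C\int_{-1}^1|\mathrm E_Je^{\mathrm it\xi}|^{N/3}\,dt\le CN^{-1/2}.
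$$
Since $L''$ is independent of $(L',X')$, we get $\mathrm E_J[f(L);X'\ge0]\le CN^{-1/2}e^{-cd}$. The same bound holds for $X''$, and (A.7) gives the result. ∎

### A.5. Summation over windows

Put $b_\tau=(T-\tau)\alpha_\tau$ and $\Lambda=\sum_{\tau=T_0}^{T_1}b_\tau=\sum_{J\in\mathcal D}\alpha_{|J|}$. Fix $m\ge1$, and call $J\in\mathcal D$ an *edge window* if $\mathcal N_m(J)\not\subset\mathcal D$. We first check that
$$
\sum_{J\text{ edge}}\alpha_{|J|}=o(\Lambda). \tag{A.13}
$$

The exponent in $\alpha_\tau$ is $-NI_\tau$, where $I_\tau=\max_\vartheta\{\vartheta x/N-\psi_\tau(\vartheta)\}$. Thus $I_\tau-I_u\le\psi_u(\theta_\tau)-\psi_\tau(\theta_\tau)$, and the same holds with $u$ and $\tau$ interchanged. By (A.6), $\alpha_u/\alpha_\tau\to1$ uniformly for $|u-\tau|\le R$, where $R$ is any fixed positive integer.

For every $\tau$ there are therefore $R$ lengths $u\in[T_0,T_1]$ with $b_u\ge b_\tau/2$. If $\tau\ge T_0+R$, take the $R$ lengths just below $\tau$. Otherwise take the $R$ lengths just above it, noting that $T-\tau>T_1-\tau>T_1-T_0-R\to\infty$. Since $R$ is arbitrary, $\max b_\tau=o(\Lambda)$.

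Separating the terms with $T-\tau\le R$ gives $\sum\alpha_\tau\le R\max b_\tau+\Lambda/R$, so also $\sum\alpha_\tau=o(\Lambda)$. An edge window has one of at most $4m$ extreme lengths, or one of at most $2m$ extreme positions for its length. The sum in (A.13) is thus at most $4m\max b_\tau+2m\sum\alpha_\tau=o(\Lambda)$.

*Upper bound.* On $A$, a maximizing window $J$ has $G(J)\ge x$. Either it is an edge window, or $G(K)\le G(J)$ for all $K\in\mathcal N_m(J)$. By Lemma 2 and (A.13),
$$
\mathrm P(A)\le\sum_\tau b_\tau q_m^4(\sigma_\tau)+o(\Lambda). \tag{A.14}
$$

*Lower bound.* The events
$$
A_J=\{G(J)\ge x,\ G(K)<G(J)\text{ for all }K\in\mathcal D,\ K\ne J\},\qquad J\in\mathcal D,
$$
are disjoint subsets of $A$. If the event in Lemma 2 occurs and $A_J$ does not, then $G(K)\ge G(J)\ge x$ for some $K\in\mathcal D$ outside $\mathcal N_m(J)\cup\{J\}$.

If such a window $K=(s-j,s+\tau+k]$ meets $J$, then $d=|j|+|k|>m$, and at most $4d$ windows have a given value of $d$. If it does not meet $J$, then $d\ge2T_0$, and there are at most $T^2$ such windows. Lemmas 2 and 3 give
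$$
\mathrm P(A_J)\ge\alpha_\tau\{q_m^4(\sigma_\tau)-o(1)-\varepsilon_m-CT^2e^{-2cT_0}\},
\qquad \varepsilon_m=C\sum_{d>m}4d\,e^{-cd}.
$$
By (C3), $T^2e^{-2cT_0}\to0$. Hence
$$
\mathrm P(A)\ge\sum_\tau b_\tau q_m^4(\sigma_\tau)-\varepsilon_m\Lambda-o(\Lambda). \tag{A.15}
$$

*The constant.* Sparre Andersen's formula [Feller (1971), Section XII.7] states that a random walk started at zero, whose independent steps have a common continuous distribution, satisfies
$$
\mathrm P(S_n<0\text{ for all }n\ge1)=\exp\Big\{-\sum_{n\ge1}n^{-1}\mathrm P(S_n>0)\Big\}.
$$
For normal steps with mean $-\sigma^2/2$ and variance $\sigma^2$, the right side is $q(\sigma)$. Thus
$$
0\le q_m(\sigma)-q(\sigma)\le\sum_{n>m}\Phi(-\sigma n^{1/2}/2).
$$
On compact subsets of $(0,\infty)$, therefore, $q_m\to q$ uniformly, and by (3.1) $q$ is bounded away from zero. Divide (A.14) and (A.15) by $\Lambda$, let $N\to\infty$, and then let $m\to\infty$. We obtain $\mathrm P(A)\sim\sum_\tau b_\tau q^4(\sigma_\tau)$, which by (3.2) is (3.3). ∎

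## Appendix B: Short windows in the normal case

For normal observations all the $G(J)$ have the same distribution. Lemma 2, applied to a window of length $T_1$, therefore gives $\mathrm P\{G(J)\ge x\}\sim\alpha_1$ for windows of every length.

For real $\tau\in[T_0,T_1]$, put $H(\tau)=(T-\tau)q^4([2\mu_1N/\tau]^{1/2})$. The right side of (3.3) is $\alpha_1\sum H(\tau)$. Since $q$ is increasing and $T_1=O(N)$, the function $H$ is decreasing and $c(T-\tau)\le H(\tau)\le T-\tau$. In particular,
$$
\sum_{\tau=T_0}^{T_1}H(\tau)\ge c(T_1-T_0)(T-T_0). \tag{B.1}
$$

By passing to subsequences, we may assume that $T_0/N$ converges. If the limit is positive, the theorem applies. If it is zero, (B.1) shows that the right side of (3.3) is at least $cNT\alpha_1$. For small $\varepsilon>0$, windows shorter than $\varepsilon N$ contribute at most $2\varepsilon NT\alpha_1$ to either side of (3.3), and the theorem applies to the remaining windows. Letting $\varepsilon\to0$ proves (3.3).

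Finally, monotonicity gives
$$
0\le\sum_{\tau=T_0}^{T_1}H(\tau)-\int_{T_0}^{T_1}H(\tau)\,d\tau\le H(T_0)\le T-T_0.
$$
By (B.1) this difference is negligible compared with the sum. The substitution $\tau=Tt$ and (3.2) yield (3.4). ∎
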